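\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Elementary Proof of the Representation Theorem\\ for Matrix Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a one-page proof of the theorem of Guo and Draper that Matrix Product States (MPS) with a scale-invariant sigmoidal activation approximate every continuous function on a compact subset of $\R^{n}$ uniformly. An MPS can multiply the translated coordinates of its input, and the sign of a product is the product of the signs. Hence $2^{n}$ activated outputs reproduce the indicator of a cube away from the hyperplanes of its faces, and an average over shifted grids controls the error near those hyperplanes. The only theorem of analysis we use is that a continuous function on a compact set is uniformly continuous. The approximant is explicit, its kernel is always $[x,1]$, its bond dimension is always $2^{n}$, and the activation can be any bounded sigmoidal function.
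\end{abstract}

\section{Introduction}

\subsection{Background}

Matrix Product States describe a tensor of high order as a chain of tensors of low order. They originate in quantum many-body physics (see \citealp{perez2007}), and they become models for supervised learning when the chain is contracted with a product of local kernel functions \citep{stoudenmire2016,novikov2016}. For a fixed kernel, the functions obtained in this way lie in a finite-dimensional space. Universality therefore requires either kernels of growing dimension, as in \citet{meiburg2023}, or a nonlinear activation. \citet{guo2021} take the second route. Their main theorem states that sums of activated MPS outputs are dense in $C^{0}(I^{n})$, where $I^{n}=[0,1]^{n}$.

Their proof adapts the duality argument of \citet{cybenko1989} and \citet{hornik1991}. It needs the Hahn--Banach, Riesz representation and dominated convergence theorems, and then an argument that a signed measure vanishing on certain level sets is zero. One can also deduce the theorem from the universality of one-hidden-layer neural networks, since affine functions are MPS outputs. This moves the work into that result. The shortest proofs of it that we know apply the Stone--Weierstrass theorem to trigonometric or exponential ridge functions, and then approximate each of those by a staircase of sigmoids \citep{hornik1989,pinkus1999}. The elementary proof of \citet{monico2024} avoids this machinery, but it uses three hidden layers, whereas the MPS model has a single layer of activations.

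The work closest to ours concerns hyperbolic sigma-pi networks, whose units have the form $\sigma(\lambda\prod_{k}(x_{k}-v_{k}))$. \citet{lenze1994a,lenze1994b,lenze1996} combines such units into local basis functions, which form a partition of unity in the principal value sense, and into operators that interpolate or approximate continuous functions. \citet{pinkus1996} studies for which $\sigma$ the span of these units is dense.

\subsection{Our Contributions}

We prove the theorem of Guo and Draper from one identity and one count. The identity writes the indicator of a cube through the signs of $2^{n}$ products. The count says that a point of $\R^{n}$ is close to the walls of at most $n$ out of $M$ diagonally shifted grids. We use no functional analysis, measure theory, Fourier analysis or earlier density theorem, not even that of Weierstrass.

Both ideas have a history. The product units and their alternating sum over the vertices of a cube are Lenze's, and we do not claim that the density of their span is new.\footnote{We have not been able to consult the full texts of Lenze's papers or of \citet{pinkus1996}. Our account of them rests on abstracts and recollection. No result from them is assumed below.} Shifted families of cubes, of which a given point misses at most $n$, go back to \citet{kolmogorov1957}. \citet{lu2021} remove a thin exceptional region by taking medians of shifted networks. Our contribution is to combine these ideas into a short and complete proof for MPS. A plain average over the shifts stays inside the model, and it makes any decay or partition-of-unity estimate for the alternating sums unnecessary.

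\subsection{Set-up of the MPS Model}
\label{sec:setup}

A local kernel $\phi=[\phi^{1},\dots,\phi^{d}]$ defines the features $\Phi^{s_{1}\cdots s_{n}}(\bx)=\phi^{s_{1}}(x_{1})\cdots\phi^{s_{n}}(x_{n})$. An MPS has a separate real tensor at each of the $n$ sites, and the tensor at one site $i$ carries an output label $l\in\{1,\dots,L\}$. Its outputs are
\begin{align}
\label{eq:mps}
\Psi^{l}(\bx)=\sum_{\{\alpha,s\}}A^{s_{1}}_{\alpha_{1}\alpha_{2}}\cdots A^{ls_{i}}_{\alpha_{i}\alpha_{i+1}}\cdots A^{s_{n}}_{\alpha_{n}\alpha_{1}}\,\Phi^{s_{1}\cdots s_{n}}(\bx).
\end{align}
The number of values taken by each index $\alpha_{k}$ is the bond dimension.

We call $\sigma:\R\to\R$ \emph{sigmoidal} if it is bounded, tends to $0$ at $-\infty$, and tends to some $C\neq0$ at $+\infty$. For continuous $\sigma$, boundedness follows from the two limits. \emph{Scale invariance} in \citet{guo2021} means that a real multiple of an activation is again an admissible activation. If we display the multiple used in each summand, as they do in their Section~3.4, an \emph{activated MPS} is a function\footnote{The summands must be allowed different multiples, and $\sigma\equiv0$ must be excluded, or the theorem would be false. For instance, a sum of terms $C/(1+e^{z_{l}})$ with one common $C$ never changes sign.}
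\begin{align}
\label{eq:activated}
\Psi(\bx)=\sum_{l=1}^{L}c_{l}\,\sigma\big(\Psi^{l}(\bx)\big),\qquad c_{l}\in\R .
\end{align}
Example~\ref{ex:activation} shows how the $c_{l}$ are absorbed into each of their two sample activations. Their function space lets the kernel and the bond dimension vary as well. We keep both fixed, so we prove that a subset of their space is already dense.

\section{Universal Approximation of Continuous Functions}

\subsection{Main Result and Plan of the Proof}

\begin{theorem}
\label{the:main}
Let $\sigma$ be sigmoidal and let $K\subset\R^{n}$ be compact, for example $K=I^{n}$. For every $f\in C^{0}(K)$ and every $\epsilon>0$, there is an activated MPS \eqref{eq:activated} with kernel $\phi(x)=[x,1]$ and bond dimension $2^{n}$ such that
\begin{align*}
\sup_{\bx\in K}|\Psi(\bx)-f(\bx)|<\epsilon .
\end{align*}
\end{theorem}

Replacing $\sigma$ by $\sigma/C$ only rescales the $c_{l}$, so we assume $C=1$ in the proof. All the outputs $\Psi^{l}$ will be multiples of the products
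\begin{align*}
P_{\bv}(\bx)=(x_{1}-v_{1})\cdots(x_{n}-v_{n}),\qquad \bv\in\R^{n}.
\end{align*}
We first check that one MPS can output any finite list of these. We then use them to approximate the indicator of a cube, and finally we average step functions over shifted grids.

\subsection{Representation of Products}

\begin{lemma}
\label{lem:mps}
Let $d=2$. Any $L$ linear combinations of the features $\Phi^{s_{1}\cdots s_{n}}$ are the outputs of a single MPS of bond dimension $2^{n}$. In particular, for $\phi(x)=[x,1]$, every finite sum $\sum_{l}c_{l}\,\sigma(\lambda P_{\bv_{l}})$ with $\lambda\in\R$ is an activated MPS of this bond dimension.
\end{lemma}

\begin{proof}
Write the combinations as $\sum_{r}W^{l}_{r}\Phi^{r}$ with $r\in\{1,2\}^{n}$, and let the bond indices run over these $r$. Take all matrices diagonal, with $A^{s_{k}}_{rr}=\delta_{s_{k}r_{k}}$ for $k\neq i$ and $A^{ls_{i}}_{rr}=W^{l}_{r}\,\delta_{s_{i}r_{i}}$. Then \eqref{eq:mps} equals $\sum_{r}W^{l}_{r}\Phi^{r}$. For $\phi(x)=[x,1]$, multiplying out $\lambda P_{\bv}$ gives such a combination.
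\end{proof}

This diagonal construction is standard, and Guo and Draper use it for boolean functions.

\subsection{Approximation of the Indicator of a Cube}

For $t>0$ put
\begin{align*}
\tau(t)=\sup_{|z|\geq t}|2\sigma(z)-1-\sgn z| .
\end{align*}
The two limits of $\sigma$ say exactly that $\tau(t)\to0$ as $t\to\infty$. For $\lambda>0$ and a half-open cube $Q=\ba+[0,h)^{n}$, define
\begin{align*}
G_{Q}(\bx)=2^{1-n}\sum_{\be\in\{0,1\}^{n}}(-1)^{|\be|}\,\sigma\big(\lambda P_{\ba+h\be}(\bx)\big),\qquad |\be|=e_{1}+\dots+e_{n}.
\end{align*}

\begin{lemma}
\label{lem:cube}
We have $|G_{Q}-\one_{Q}|\leq B:=1+2\sup|\sigma|$ everywhere. If each $x_{k}$ is at distance at least $\eta>0$ from both $a_{k}$ and $a_{k}+h$, then $|G_{Q}(\bx)-\one_{Q}(\bx)|\leq\tau(\lambda\eta^{n})$.
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. For $\bx$ as in the second, the multiplicativity of the sign gives
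\begin{align}
\label{eq:sign}
\one_{Q}(\bx)=\prod_{k=1}^{n}\frac{\sgn(x_{k}-a_{k})-\sgn(x_{k}-a_{k}-h)}{2}
=2^{-n}\sum_{\be\in\{0,1\}^{n}}(-1)^{|\be|}\sgn P_{\ba+h\be}(\bx).
\end{align}
Each $P=P_{\ba+h\be}(\bx)$ satisfies $|P|\geq\eta^{n}$. So replacing every $\sgn P$ by $2\sigma(\lambda P)-1$ changes the right side by at most $\tau(\lambda\eta^{n})$. The result is $G_{Q}(\bx)$, because $\sum_{\be}(-1)^{|\be|}=0$.
\end{proof}

\subsection{Averaging over Shifted Grids}

{\bf\noindent Proof of Main Theorem \ref{the:main}.}
By uniform continuity, choose $h>0$ such that $|f(\bx)-f(\by)|\leq\epsilon/2$ whenever $\bx,\by\in K$ and $\max_{k}|x_{k}-y_{k}|\leq h$.

Let $M\geq1$ be an integer. For $j=0,\dots,M-1$ put $T_{j}=h(\mathbb{Z}+j/M)$. The cubes $\ba+[0,h)^{n}$ with $\ba\in T_{j}^{\,n}$ partition $\R^{n}$. Let $\mathcal{Q}_{j}$ be the set of those which meet $K$. It has at most $R=(2+h^{-1}\operatorname{diam}K)^{n}$ members, a bound independent of $M$. Pick a point $\by_{Q}\in Q\cap K$ in each of them, and set
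\begin{align}
\label{eq:approximant}
\Psi=\frac{1}{M}\sum_{j=0}^{M-1}\sum_{Q\in\mathcal{Q}_{j}}f(\by_{Q})\,G_{Q}.
\end{align}
By Lemma~\ref{lem:mps}, this is an activated MPS with kernel $[x,1]$ and bond dimension $2^{n}$.

Fix $\bx\in K$. If each $G_{Q}$ in \eqref{eq:approximant} is replaced by $\one_{Q}$, the value at $\bx$ becomes an average of $M$ numbers $f(\by_{Q})$ with $\bx\in Q$, and so lies within $\epsilon/2$ of $f(\bx)$.

To bound the effect of this replacement, put $\eta=h/(2M)$, and call $j$ \emph{bad} if some coordinate of $\bx$ is at distance less than $\eta$ from $T_{j}$. Points of different sets $T_{j}$ are at least $2\eta$ apart. Hence each coordinate makes at most one index bad, and at most $n$ indices are bad. We apply the first bound of Lemma~\ref{lem:cube} when $j$ is bad and the second when it is not, and obtain
\begin{align*}
|\Psi(\bx)-f(\bx)|\leq\frac{\epsilon}{2}+R\,\|f\|_{\infty}\Big(\frac{nB}{M}+\tau(\lambda\eta^{n})\Big).
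\end{align*}
The right side does not depend on $\bx$. It is less than $\epsilon$ if we choose first $M$ and then $\lambda$ large enough.
\hfill$\square$

\subsection{Examples and Extensions}

The proof is complete, and nothing below is needed for it. If $\sigma$ is also Borel measurable, Theorem~\ref{the:main} gives the density in $L^{1}(I^{n})$ noted by Guo and Draper, because $C^{0}(I^{n})$ is dense in $L^{1}(I^{n})$ and the $L^{1}$ norm on $I^{n}$ is at most the supremum norm.

\begin{example}[The role of the shifts]
For $Q=[0,1)^{2}$ we have
\begin{align*}
2G_{Q}(\bx)=\sigma(\lambda x_{1}x_{2})-\sigma\big(\lambda(x_{1}-1)x_{2}\big)-\sigma\big(\lambda x_{1}(x_{2}-1)\big)+\sigma\big(\lambda(x_{1}-1)(x_{2}-1)\big).
\end{align*}
At the point $(1/\lambda,2)$, which is far from $Q$, this tends to $\sigma(2)-\sigma(1)$ as $\lambda\to\infty$. Thus the error extends along the lines through the sides of $Q$. Increasing $\lambda$ narrows the region where it occurs, but in general does not make it small. The average makes it small, since only a fraction $n/M$ of the grids can be bad at any one point.
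\end{example}

\begin{example}[The two activations of Guo and Draper]
\label{ex:activation}
Apply Theorem~\ref{the:main} to $\sigma(z)=1/(1+e^{-z})$, and discard the terms with $c_{l}=0$. A term $c\,\sigma(z)$ is the activation $C/(1+\exp(\cdot))$ with $C=c$, evaluated at $-z$. For their other family $\sigma_{C}(z)=1/(C+e^{z})$, $C\in\R$, we have
\begin{align*}
c\,\sigma(z)=
\begin{cases}
\sigma_{1/c}(-z-\log c) & \mbox{if } c>0,\\
\sigma_{1/|c|}(z-\log|c|)+\sigma_{1/c-1}(0) & \mbox{if } c<0.
\end{cases}
\end{align*}
With $z=\lambda P_{\bv}(\bx)$, all these arguments are linear combinations of the features of the kernel $[x,1]$, so Lemma~\ref{lem:mps} applies to them. For either family, the approximant is therefore a plain sum of activated MPS outputs with no outer coefficients.
\end{example}

\begin{example}[Other kernels]
The kernel $[x,1-x]$ has the same span as $[x,1]$, so the proof applies to it unchanged. For the kernel $[\sin x,\cos x]$ and $K=I^{n}$, take $h\leq1$ and replace $P_{\bv}$ by $\prod_{k}\sin(x_{k}-v_{k})$. By the addition formula, this is a linear combination of the features. Every difference $u=x_{k}-v_{k}$ that occurs has $|u|\leq2$, so $\sin u$ has the sign of $u$ and $|\sin u|\geq|u|/3$. The proof then holds with $\tau(\lambda(\eta/3)^{n})$ in place of $\tau(\lambda\eta^{n})$. For this kernel, nonconstant affine functions are not MPS outputs, so the direct reduction to neural networks is unavailable.
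\end{example}

\section{Conclusion}

We have proved the universality of activated MPS by writing down the approximant \eqref{eq:approximant} and estimating its error. The proof is short because an MPS multiplies its inputs before the activation is applied. By \eqref{eq:sign}, a single layer of activations can then isolate a cube, and the theorem reduces to approximation by step functions. The construction also shows that only the number of output labels has to grow with the accuracy. The kernel and the bond dimension can be chosen once, before the target function is known.

\end{document}
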